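# Sketching the Entrywise $\ell_p$ Error of Low-Rank Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *residual* of an $n\times d$ matrix is its distance to the nearest matrix of rank at most $k$. For every fixed $0<p\le2$, we show that the residual in the entrywise $\ell_p$ norm can be estimated within a factor $1\pm\varepsilon$ from $\mathrm{poly}(k,1/\varepsilon,\log nd)$ non-adaptive linear measurements. To our knowledge, this was known only for $p=2$. For $p>2$, an additional factor $(nd)^{1-2/p}$ is both sufficient and necessary. The main tool is a sketch that preserves the $\ell_p$ cost of every $k$-dimensional subspace.

*Keywords:* Residual estimation, Robust low-rank approximation, Linear sketching, Cost-preserving sketches

*Mathematics Subject Classification:* 15A23, 65F55, 68W20, 68W25

## 1 Introduction

Residual estimation asks how well a low-rank model fits a data matrix, without asking for the model. A rank-$k$ approximation of an $n\times d$ matrix has about $(n+d)k$ parameters, whereas its error is a single number. If the matrix arrives as a stream of updates, or is a sum of matrices held by different servers, one would like to learn this number from a much smaller summary before paying for the fit.

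Let $\|M\|_p^p=\sum_{i,j}|M_{ij}|^p$. The *cost* of a subspace $V\subseteq\mathbb R^d$ for a matrix $A\in\mathbb R^{n\times d}$ is $\mathrm{cost}(A,V)=\sum_i\min_{v\in V}\|A_{i*}-v\|_p^p$. We wish to estimate

$$\mathrm{res}_k(A)^p=\min_{\mathrm{rank}(L)\le k}\|A-L\|_p^p=\min_{\dim V\le k}\mathrm{cost}(A,V).\tag{1}$$

For $p=2$, this is the reconstruction error of principal component analysis. For $p=1$, it is the error of a standard robust alternative, used when individual entries may be grossly corrupted.

**Definition 1 (Residual sketch).** A *residual sketch* with error $\varepsilon$ consists of random linear functionals on $\mathbb R^{n\times d}$, chosen independently of the input, and a decoder. For every $A$, the decoder must use the values of these functionals to output $(1\pm\varepsilon)\,\mathrm{res}_k(A)^p$ with probability at least $2/3$. The number of functionals is the *size* of the sketch.

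For $p=2$, the size can be independent of $n$ and $d$ [3, 13]. We show that, for every fixed $0<p<\infty$, there is a residual sketch of size

$$(nd)^{\max\{0,\,1-2/p\}}\cdot\mathrm{poly}(k,1/\varepsilon,\log nd),$$

and that the exponent of $nd$ is optimal (Theorem 8 and Proposition 9). Thus, up to the polynomial factor, estimating the distance to the rank-$k$ matrices is no harder than estimating the norm. We obtain this from a stronger guarantee, the entrywise analogue of projection-cost preservation [8].

**Definition 2 (Cost preservation).** A matrix $R\in\mathbb R^{m\times n}$ *preserves the rank-$k$ costs of $A$* with error $\varepsilon$ if

$$|\mathrm{cost}(RA,V)-\mathrm{cost}(A,V)|\le\varepsilon\,\mathrm{cost}(A,V)\qquad\text{whenever }\dim V\le k.$$

This also covers constrained problems. For example, if $p=1$ and $V$ is spanned by the indicator vectors of a partition of the columns, then $\mathrm{cost}(A,V)$ is the $k$-median cost of that partition in $\ell_1$.

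Unlike in the Frobenius case, a small $R$ cannot be chosen independently of $A$. If $p=1$ and $d=k+1$, then $\mathrm{cost}(A,x^\perp)=\|Ax\|_1/\|x\|_\infty$, so $R$ must be an $\ell_1$ subspace embedding. Oblivious embeddings of this kind have distortion $\Omega(k/\log^2m)$ when $n\ge k^2m$ [20]. We instead take $R=WS$, where $S$ is oblivious and $W$ selects and rescales rows of $S$. The essential point is that $W$ can be computed from a small two-sided sketch $SAT$ (Theorem 7), so both dimensions can be reduced with one round of measurements.

We count real-valued measurements and do not charge for storing the random matrices. We do not optimize the polynomial, whose degree depends on $p$. We also do not claim polynomial decoding time: the decoder ends by solving a small instance of eqn. (1), a problem that is NP-hard for $p=1$ [9].

### 1.1 Related Work

Andoni and Nguyen [3] estimated the Frobenius residual from a bilinear sketch of size about $k^2/\varepsilon^6$. Li, Lin, and Woodruff [13] improved this to $O(k^2/\varepsilon^4)$, which they proved optimal among bilinear sketches. They also studied $\ell_p$ residuals for the sparse approximation of vectors. For entrywise $\ell_1$ low-rank approximation, Song, Woodruff, and Zhong [19] gave streaming and distributed algorithms with approximation factor $\mathrm{poly}(k,\log nd)$. Ban et al. [5] obtained the factor $1+\varepsilon$ for $0<p<2$, given access to the whole matrix. We know of no earlier residual sketch of polylogarithmic size with arbitrarily small error for any $p<2$.

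Several of our ingredients come from earlier work. Cohen et al. [8] and Chowdhury, Yang, and Drineas [7] derived Frobenius cost preservation from deterministic conditions on a low-rank head and its tail, and met these conditions by sampling with a mixture of leverage scores and residual row norms. We use the same split, with analogous scores serving as sensitivity bounds [12]. A related split is used in [14] for powers of *Euclidean* distances. Sampling the difference $|a+b|^p-|a|^p$, rather than the loss itself, is a technique from active regression [6, 17, 18].

Our sketches are built from precision sampling with exponential variables [1, 2, 11]. Sampling rows from a sketch according to scores determined afterwards appears in [15, 16], where the sketch size grows at least linearly with $d$. To compute scores without this dependence, we use the maximum-volume bound of Goreinov and Tyrtyshnikov [10].

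## 2 Notation

Fix $0<p<\infty$ and put

$$\hat p=\min\{p,1\},\qquad\bar p=\min\{p,2\},\qquad\gamma=1-\bar p/p=\max\{0,1-2/p\}.$$

The constant $C$ and all constants in $O(\cdot)$ depend only on $p$. Throughout, $k\ge1$, and $\Lambda\ge\max\{k,\ln(2nd)\}$ is an integer exceeding a sufficiently large constant. We write $\mathrm{poly}$ for a bound of the form $\Lambda^{O(1)}$.

The rows and columns of $M$ are $M_{i*}$ and $M_{*j}$, and $\|M\|_\infty$ is its largest entry in absolute value. Vectors multiplying a matrix from the left are row vectors. The letter $V$ always denotes a subspace of $\mathbb R^d$ of dimension at most $k$. We write $\|M\|_V=\mathrm{cost}(M,V)^{1/p}$, also when $M$ is a single row. Let $L^*$ be a minimizer in eqn. (1), let $E^*=A-L^*$, and let $\Delta=\|E^*\|_p$. Then $\Delta\le\|A\|_V$ for every $V$.

Both $\|\cdot\|_p$ and $\|\cdot\|_V$ satisfy

$$\|x+y\|^{\hat p}\le\|x\|^{\hat p}+\|y\|^{\hat p}.\tag{2}$$

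Consequently, if $\|y\|\le1$, then

$$\big|\|x+y\|^p-\|x\|^p\big|\le C\max\{1,\|x\|\}^p\,\|y\|^{\hat p}.\tag{3}$$

An *Auerbach basis* consists of unit vectors $b_j$ such that $\max_j|c_j|\le\|\sum_jc_jb_j\|$ for all coefficients $c_j$. Every finite-dimensional space with a continuous quasi-norm has one: choose unit vectors maximizing the absolute determinant and apply Cramer's rule.

We also use Hoeffding's inequality and Khintchine's inequality. The latter states that $(\mathbb E|\sum_j\sigma_ja_j|^\ell)^{1/\ell}\le\sqrt\ell\,\|a\|_2$ for independent uniform signs $\sigma_j$ and $\ell\ge2$.

## 3 A Structural Result

This section gives three deterministic conditions that imply cost preservation. They are stated in terms of one auxiliary matrix. Let the columns of $U\in\mathbb R^{n\times k}$ be an Auerbach basis of the column space of $L^*$ under $\|\cdot\|_p$, padded with zero columns. Define

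$$F=[\,U,\ E^*/\Delta\,],\qquad\kappa=(3k^2)^{1/\hat p},$$

where $E^*/\Delta$ means zero if $\Delta=0$. Note that $\|F\|_p^p\le k+1$.

**Lemma 1.** *For every $V$, there are $\theta_V\in[0,1]$ and $G_V\in\mathbb R^{k\times d}$, with rows of $\ell_p$ norm at most $(2k)^{1/\hat p}$, such that all rows of*

$$A-\|A\|_V\,(UG_V+\theta_VE^*/\Delta)$$

*lie in $V$. Moreover, every $y\in\mathbb R^n$ satisfies*

$$\|y(UG_V+\theta_VE^*/\Delta)\|_p\le\kappa\|yF\|_p,\qquad\|yA\|_V\le\kappa\|yF\|_p\|A\|_V.\tag{4}$$

*Proof.* If $\|A\|_V=0$, take $G_V=0$ and $\theta_V=0$. Otherwise, take an Auerbach basis of the image of the row space of $L^*$ in $(\mathbb R^d/V,\|\cdot\|_V)$. Let the rows of $B$ be representatives of this basis with unit $\ell_p$ norm. Then $L^*=XB$ modulo $V$, where $|X_{ij}|\le\|L^*_{i*}\|_V$.

Each column of $X$ arises by applying a linear functional to the rows of $L^*$. It therefore lies in the column space of $L^*$, and its $\ell_p$ norm is at most $\|L^*\|_V$. Hence $X=UX'$ with

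$$\|X'\|_\infty\le\|L^*\|_V\le2^{1/\hat p}\|A\|_V,$$

where the last step uses eqn. (2). Set $G_V=X'B/\|A\|_V$ and $\theta_V=\Delta/\|A\|_V$. Eqn. (2) gives the bound on the rows of $G_V$, and then

$$\|y(UG_V+\theta_VE^*/\Delta)\|_p^{\hat p}\le(2k^2+1)\|yF\|_p^{\hat p}.$$

This implies both parts of eqn. (4). ∎

**Theorem 2.** *For every $A$ and $\eta\in(0,1)$, there is a family $\mathcal V$ of at most $\exp((\Lambda/\eta)^{O(1)})$ subspaces, each of dimension at most $k$ and positive cost, with the following property. Let $R=R_0+Y$, where each row of $R_0$ has at most one nonzero entry. Suppose that, for some $\varepsilon\in(0,1]$,*

$$|\mathrm{cost}(R_0A,V)-\mathrm{cost}(A,V)|\le\varepsilon\,\mathrm{cost}(A,V)\quad\text{for all }V\in\mathcal V,\tag{5}$$

$$\eta\,\|R_0F\|_p^p\le\varepsilon,\tag{6}$$

$$(\kappa\|YF\|_p)^{\hat p}\le\varepsilon.\tag{7}$$

*Then $R$ preserves the rank-$k$ costs of $A$ with error $C\varepsilon$.*

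Three features of this statement matter later. First, $\ln|\mathcal V|$ is polylogarithmic in $d$, whereas a net of all subspaces has logarithmic size of order at least $k(d-k)$. Second, $Y$ will be the noise caused by hashing many rows together. It is measured against $F$, which does not depend on the magnitude of $L^*$. This is needed because $L^*$ may be arbitrarily larger than the residual. Third, the decoder never needs to know $F$ or $\mathcal V$.

*Proof.* If $\|A\|_V=0$, the rows of $RA$ lie in $V$ and there is nothing to prove. For the other subspaces, put $f_i(V)=\|A_{i*}\|_V^p/\|A\|_V^p$. We construct $\mathcal V$ so that each such $V$ has a representative $V'\in\mathcal V$ with

$$|f_i(V)-f_i(V')|\le8\eta\|F_{i*}\|_p^p\qquad\text{for all }i.\tag{8}$$

If $F_{i*}=0$, then $f_i=0$ by eqn. (4). For the remaining rows, write $F_{i*}/\|F_{i*}\|_p=(z_i,x_i)$, where $z_i\in[-1,1]^k$ and $\|x_i\|_p\le1$.

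**Describing a subspace by a bounded matrix.** Let the rows of $B_V\in\mathbb R^{k\times d}$ be an Auerbach basis of $(V,\|\cdot\|_p)$, padded with zero rows. Let $M\in\mathbb R^{2k\times d}$ be $G_V$ stacked on $2^{1/\hat p}\kappa B_V$, so that $\|M\|_p\le\mathrm{poly}$. Define

$$\Psi_V(x,z)=\|x+zM\|_p^p\qquad\text{for }\|x\|_p\le1,\ z\in[-1,1]^{2k}.$$

By eqn. (4), the vector $\theta_Vx_i+z_iG_V$ has norm at most $\kappa$. A closest point of $V$ therefore has norm at most $2^{1/\hat p}\kappa$. Lemma 1 and the Auerbach property give

$$f_i(V)=\|F_{i*}\|_p^p\min_{c\in[-1,1]^k}\Psi_V\big(\theta_Vx_i,(z_i,c)\big).\tag{9}$$

**Truncating.** Let $w_j$ be the smallest positive multiple of $1/d$ that is at least $\|M_{*j}\|_1^p$. Put $w=\sum_jw_j\le\mathrm{poly}$ and $g_j=w_j^{-1/p}M_{*j}$, so that $\|g_j\|_1\le1$. With $\varphi(a,b)=|a+b|^p-|a|^p$, we have

$$\Psi_V(x,z)=\|x\|_p^p+\sum_{j=1}^dw_j\,\varphi\big(w_j^{-1/p}x(j),\,zg_j\big).$$

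If $|a|\ge2$ and $|b|\le1$, the mean value theorem gives $|\varphi(a,b)|\le C|a|^{p-1}$. The terms whose first argument exceeds $a_0\ge2$ in absolute value thus contribute at most $C\|x\|_p^p/a_0$ in total. Choose $a_0=O(1/\eta)$ so that this is at most $\eta$, and put $\varphi_0(a,b)=\varphi(a,b)\mathbf 1\{|a|\le a_0\}$. Then $|\varphi_0(a,b)|\le(a_0+1)^p$ for $|b|\le1$.

**Sampling coordinates.** By eqn. (3), there is an integer $1/\zeta\le(\Lambda/\eta)^{O(1)}$, independent of $V$, with two properties:

- Moving $\theta\in[0,1]$ and each coordinate of $z$ by at most $\zeta$ changes $\Psi_V(\theta x_i,z)$ by at most $\eta$.
- Moving $b$ by at most $2k\zeta$ within $[-1,1]$ changes $w\varphi_0(a,b)$ by at most $\eta$.

Call $(\theta x_i,z)$ a *grid point* if $\theta$ and all coordinates of $z$ are multiples of $\zeta$. There are at most $n(3/\zeta)^{2k+1}$ grid points.

Draw indices $j_1,\dots,j_r$ independently with probabilities $w_j/w$. By Hoeffding's inequality and a union bound, we can take $r=(\Lambda/\eta)^{O(1)}$ and fix an outcome whose sample average estimates the truncated sum within $\eta$ at every grid point. Let $\tilde g_j$ be $g_j$ with its entries rounded toward zero to multiples of $\zeta$. The function

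$$\tilde\Psi_V(x,z)=\|x\|_p^p+\frac wr\sum_{l=1}^r\varphi_0\big(w_{j_l}^{-1/p}x(j_l),\,z\tilde g_{j_l}\big)$$

is then within $3\eta$ of $\Psi_V$ at every grid point.

**Counting.** The *signature* of $V$ consists of $w$, the triples $(j_l,w_{j_l},\tilde g_{j_l})$, and $\theta_V$ rounded to a multiple of $\zeta$. The weights are multiples of $1/d$ bounded by $\mathrm{poly}$, so there are at most $\exp((\Lambda/\eta)^{O(1)})$ signatures. Let $\mathcal V$ contain one subspace for each signature that occurs.

If $V$ and $V'$ share a signature, then $\tilde\Psi_V=\tilde\Psi_{V'}$. Passing to a common grid point shows that

$$|\Psi_V(\theta_Vx_i,z)-\Psi_{V'}(\theta_{V'}x_i,z)|\le8\eta$$

for all $i$ and $z$. Eqn. (9) now gives eqn. (8).

**Combining the estimates.** Put $\rho_i=\|(R_0)_{*i}\|_p^p$. Since each row of $R_0$ has at most one nonzero entry,

$$\frac{\mathrm{cost}(R_0A,V)}{\mathrm{cost}(A,V)}=\sum_i\rho_if_i(V),\qquad\sum_i\rho_i\|F_{i*}\|_p^p=\|R_0F\|_p^p.$$

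By eqns. (5), (6), and (8), this ratio is $1\pm9\varepsilon$ for every $V$. Applying eqn. (4) to the rows of $Y$ and using eqn. (7) gives $\|YA\|_V\le\varepsilon^{1/\hat p}\|A\|_V$. The theorem follows from eqn. (3), applied to $R_0A/\|A\|_V$ and $YA/\|A\|_V$. ∎

## 4 Meeting the Conditions of Theorem 2 with a Linear Sketch

We first use a two-sided sketch to define scores for the rows of $A$. We then sample from these scores without ever listing them.

### 4.1 Review of Exponential Scaling and Hashing

A *basic sketch of width $\beta\ge1$* on $\mathbb R^n$ is a matrix $HD$ with $b=\lceil\beta n^\gamma\rceil$ rows. Here $D=\mathrm{diag}(u_i^{-1/p})$, with independent standard exponential variables $u_i$. Column $i$ of $H$ has one nonzero entry, a uniform sign $\sigma_i$, in a uniform row $h(i)$, called the *bucket* of $i$. All these choices are independent. The next three lemmas are variants of standard facts [1, 2, 11], proved here in the form we need.

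**Lemma 3.** *Let $\nu\in\mathbb R^n$ be nonnegative and nonzero, and let $\delta\in(0,1/2)$. Let $\xi$ be the largest entry of $D\nu$, attained at the index $i^*$.*

1. *We have $\Pr[i^*=i]=\nu_i^p/\|\nu\|_p^p$, and $(\|\nu\|_p/\xi)^p$ is a standard exponential variable.*
2. *With probability at least $1-C\delta$, we have $\xi\ge\delta\|\nu\|_p$ and all other entries of $D\nu$ are at most $(1-\delta)\xi$.*
3. *With probability at least $1-\delta$, we have $\|D\nu\|_p^p\le\frac2\delta\big(1+\ln\frac{2n}\delta\big)\|\nu\|_p^p$.*

*Proof.* Normalize $\|\nu\|_p=1$. The variables $u_i/\nu_i^p$ are independent exponentials with rates $\nu_i^p$, which gives part 1.

Let $t_1\le t_2$ be the two smallest of these variables. Given $i^*$, the difference $t_2-t_1$ is independent of $t_1$ and exponential with rate at most one. Hence $t_1/t_2$ is stochastically dominated by a uniform variable on $[0,1]$. Part 2 thus fails with probability at most $e^{-\delta^{-p}}+1-(1-\delta)^p\le C\delta$.

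Finally, all $u_i$ exceed $\delta/(2n)$ except with probability $\delta/2$, and $\mathbb E[u_i^{-1}\mathbf 1\{u_i\ge\delta/(2n)\}]\le1+\ln(2n/\delta)$. Markov's inequality gives part 3. ∎

For a fixed split $x=(x',x'')$ of the coordinates of $\mathbb R^N$, write $\|x\|_*=\max\{\|x'\|_\infty,\|x''\|_p\}$. Either part may be absent.

**Lemma 4.** *Let $x_1,\dots,x_n\in\mathbb R^N$ satisfy $\|x_i\|_*\le\tau$ and $\sum_i\|x_i\|_*^p\le\beta\tau^p$. Let $H$ have at least $\beta n^\gamma$ rows, and put $\ell=\ln(nN/\delta)+p+3$. With probability at least $1-\delta$, every bucket $a$ satisfies*

$$\Big\|\sum_{h(j)=a}\sigma_jx_j\Big\|_*\le C\ell^{1/2+1/\bar p}\,\tau.$$

*Proof.* Normalize $\tau=1$ and put $y_j=\|x_j\|_*^{\bar p}\in[0,1]$. Hölder's inequality gives $\sum_jy_j\le\beta n^\gamma\le b$. Fix $i$, and let $\mu=\sum_{h(j)=h(i)}y_j$. Then

$$\mathbb Ee^\mu\le e\prod_{j\ne i}(1+2y_j/b)\le e^3,$$

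so $\mu\le\ell+3$ except with probability $e^{-\ell}$.

Condition on $h$, and let $v=(v',v'')$ be the signed sum in the bucket of $i$. In the following, $j$ ranges over that bucket and $c$ over coordinates. Khintchine's and Minkowski's inequalities give

$$(\mathbb E\|v'\|_\infty^\ell)^{1/\ell}\le N^{1/\ell}\sqrt\ell\,\max_c\Big(\sum_jx'_j(c)^2\Big)^{1/2}\le e\sqrt\ell\,\mu^{1/\bar p},$$

$$(\mathbb E\|v''\|_p^\ell)^{1/\ell}\le\sqrt\ell\,\Big(\sum_c\Big(\sum_jx''_j(c)^2\Big)^{p/2}\Big)^{1/p}\le\sqrt\ell\,\mu^{1/\bar p}.$$

The last step uses $\|\cdot\|_2\le\|\cdot\|_p$ if $p\le2$, and the triangle inequality in $\ell_{p/2}$ otherwise. By Markov's inequality, $\|v\|_*\le e(e+1)\sqrt\ell\,\mu^{1/\bar p}$ except with probability $e^{-\ell}$. A union bound over $i$ finishes the proof, since $2ne^{-\ell}\le\delta$. ∎

**Lemma 5.** *Let $S$ and $T^\top$ be independent basic sketches of width one on $\mathbb R^n$ and $\mathbb R^d$. Fix $v\in\mathbb R^n$ and $M\in\mathbb R^{n\times N}$ with $N\le e^{2\Lambda}$, where $N=d$ in statements involving $T$.*

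1. *Each of the events $\|Sv\|_\infty\ge\|v\|_p$ and $\|SMT\|_\infty\ge\|M\|_p$ has probability at least $1/11$.*
2. *With probability at least $1-\delta$, each of*
$$\max_a\|(SM)_{a*}\|_p,\qquad\Big(\sum_j\|(SM)_{*j}\|_\infty^p\Big)^{1/p},\qquad\|SMT\|_\infty$$
*is at most $(\Lambda/\delta)^{O(1)}\|M\|_p$.*

*Proof.* Write $S=HD$ and $T^\top=H'D'$. By Lemma 3(1), $\|Dv\|_\infty\ge\|v\|_p$ with probability at least $1-1/e$. For a fixed vector $x$, flipping the sign attached to its largest entry shows that $\|Hx\|_\infty\ge\|x\|_\infty$ with probability at least $1/2$. This proves the claim about $v$.

For $M$, apply the scaling bound first to the row norms and then to the largest row of $DM$. This gives $\|DMD'\|_\infty\ge\|M\|_p$ with probability at least $(1-1/e)^2$. The sign argument for $H$ and then $H'$ leaves probability at least $(1-1/e)^2/4>1/11$.

For part 2, use failure probability $\delta/5$ in each of the following five steps. Lemma 3(3), applied to the row norms, bounds $\|DM\|_p$. Lemma 4, applied to the rows of $DM$ with $\tau=\|DM\|_p$, bounds the first quantity. Lemma 4, applied to the entries of each column with $\tau=\|DM_{*j}\|_p$ and failure probability $\delta/(5N)$, bounds the second. Next, condition on $S$ and apply Lemma 3(3) to $D'$ and the numbers $\|(SM)_{*j}\|_\infty$. Finally, apply Lemma 4 to $H'$ and the columns of $SMD'$ in the $\ell_\infty$ norm, with $\tau^p=\sum_j\|(SMD')_{*j}\|_\infty^p$. This bounds the third quantity. ∎

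### 4.2 Row Scores from a Maximum-Volume Submatrix

Let $q=\Lambda^3$. Let each of $S_0$, $T_0^\top$, and $T_1^\top$ be a stack of $q$ basic sketches of width one, all independent. The first acts on $\mathbb R^n$ and the other two on $\mathbb R^d$. Put $T=[T_0,T_1]$ and $K=S_0AT_0$.

Among the square submatrices of $K$ of order $\min\{k,\mathrm{rank}(K)\}$, choose $K_{IJ}$ with the largest absolute determinant. Define

$$P=A(T_0)_{*J}K_{IJ}^{-1},\qquad Q=(S_0)_{I*}A,\qquad E=A-PQ,\tag{10}$$

with $P$ and $Q$ empty if $K=0$. Then set

$$\lambda=\|S_0ET_0\|_\infty=\|K-K_{*J}K_{IJ}^{-1}K_{I*}\|_\infty,\qquad Z=[\,P,\ ET_1/\lambda\,],\qquad\nu_i=\|Z_{i*}\|_\infty,$$

where $ET_1/\lambda$ means zero if $\lambda=0$.

Since $ET_1=AT_1-P(S_0AT_1)_{I*}$, we have $Z=ATX$ for a matrix $X$ determined by $S_0AT$. Therefore, for any matrix $S'$, the decoder can compute $S'Z$ from $S'AT$ and $S_0AT$.

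**Lemma 6.** *There is $\alpha=\mathrm{poly}$ such that, with probability $1-O(1/\Lambda)$,*

$$\|\nu\|_p\le\alpha\qquad\text{and}\qquad\|A_{i*}\|_V\le\alpha\,\nu_i\,\|A\|_V\quad\text{for all }i\text{ and }V.$$

*Proof.* **Bounding $\lambda$.** We recall the argument of [10]. If $\mathrm{rank}(K)\le k$, then $\lambda=0$. Otherwise, border $K_{IJ}$ with a row and a column at which $\lambda$ is attained. The resulting matrix $\hat K$ has order $k+1$ and satisfies $|\det\hat K|=\lambda|\det K_{IJ}|$. Its cofactors are at most $|\det K_{IJ}|$ in absolute value. Thus $\|\hat K^{-1}\|_\infty\le1/\lambda$, and the smallest singular value of $\hat K$ is at least $\lambda/(k+1)$.

Subtracting the corresponding submatrix of $S_0E^*T_0$ makes $\hat K$ singular, because $S_0L^*T_0$ has rank at most $k$. Hence $\lambda\le(k+1)^2\|S_0E^*T_0\|_\infty$. Apply Lemma 5(2) with $\delta=\Lambda^{-7}$ to $E^*$ for every pair of blocks, and to $F$ for every block of $S_0$. With probability $1-O(1/\Lambda)$,

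$$\lambda\le\mathrm{poly}\cdot\Delta,\qquad\max_a\|(S_0F)_{a*}\|_p\le\mathrm{poly}.\tag{11}$$

**Bounding $E$ and $P$.** These matrices depend on the sketch, so we take a union bound over all index sets with $|I|=|J|\le k$. Fix such a pair and condition on the blocks of $S_0$ and $T_0$ that it meets. If $K_{IJ}$ is invertible, eqn. (10) now determines $P$ and $E$. At least $q-2k$ block indices remain untouched in both stacks. By Lemma 5(1), except with probability $(k+1)(10/11)^{q-2k}$,

$$\|E\|_p\le\|S_0ET_0\|_\infty,\qquad\|P_{*l}\|_p\le\|S_0P_{*l}\|_\infty\quad\text{for all }l.$$

There are at most $(2q^2nd)^k=\exp(O(\Lambda^2))$ pairs. With probability at least $1-1/\Lambda$, these inequalities therefore hold for all of them, including the selected pair. For that pair, Cramer's rule and maximality bound the entries of $S_0P=K_{*J}K_{IJ}^{-1}$ by one. Thus

$$\|E\|_p\le\lambda,\qquad\|P\|_p^p\le k.\tag{12}$$

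In particular, $E=0$ if $\lambda=0$.

**Bounding the scores.** The matrix $T_1$ is independent of $E$. Apply Lemma 5 to its $q$ blocks, with the roles of $n$ and $d$ exchanged. With probability $1-O(1/\Lambda)$,

$$\|E_{i*}\|_p\le\|E_{i*}T_1\|_\infty\quad\text{for all }i,\qquad\sum_i\|E_{i*}T_1\|_\infty^p\le\mathrm{poly}\cdot\|E\|_p^p.$$

Together with eqn. (12), the second inequality gives $\|\nu\|_p\le\mathrm{poly}$. The first, together with eqn. (11), gives

$$\|E_{i*}\|_p\le\lambda\nu_i\le\mathrm{poly}\cdot\nu_i\|A\|_V.$$

Every row of $Q$ is a row of $S_0A$, so eqns. (4) and (11) give $\|Q_{l*}\|_V\le\mathrm{poly}\cdot\|A\|_V$. Since $A_{i*}=\sum_lP_{il}Q_{l*}+E_{i*}$ and $|P_{il}|\le\nu_i$, eqn. (2) completes the proof. ∎

### 4.3 Sampling Rows Inside the Sketch

**Theorem 7.** *Let $\varepsilon\in(0,1/3]$ and $\Lambda=\lceil C\max\{k,\ln(2nd),1/\varepsilon\}\rceil$. There are random matrices $S\in\mathbb R^{s\times n}$ and $T\in\mathbb R^{d\times t}$, independent of the input, and a rule that computes $W\in\mathbb R^{m\times s}$ from $SAT$, where*

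$$s\le n^\gamma\Lambda^{O(1)},\qquad t\le d^\gamma\Lambda^{O(1)},\qquad m\le\Lambda^{O(1)}.$$

*For every $A\in\mathbb R^{n\times d}$, with probability at least $1-\varepsilon$, the matrix $WS$ preserves the rank-$k$ costs of $A$ with error $\varepsilon$.*

*Proof.* Take $S_0$ and $T$ from Section 4.2. Let $S$ be $S_0$ stacked on $m$ further independent basic sketches $S^{(1)},\dots,S^{(m)}$ of width $\beta$. The parameters $m$ and $\beta$ are chosen below.

For each $c\le m$, the decoder finds a row $a_c$ of $S^{(c)}Z$ of largest $\ell_\infty$ norm, and calls this norm $\mu_c$. It chooses $W$ so that

$$(WS)_{c*}=\frac\omega{\mu_c}S^{(c)}_{a_c*},\qquad\omega=\Big(\sum_{c=1}^m\mu_c^{-p}\Big)^{-1/p}.$$

If some $\mu_c$ is zero, it returns $W=0$.

Condition on $S_0$ and $T$ satisfying Lemma 6. If $\nu=0$, taking $V=\{0\}$ shows that $A=0$, and we are done. Otherwise, put $\pi_i=\nu_i^p/\|\nu\|_p^p$. Let $\mathcal V$ be the family from Theorem 2 with $\eta=\Lambda^{-3}$. Using the bound on $|\mathcal V|$, which does not depend on $A$, choose $m\le\mathrm{poly}$ and then $\delta\ge1/\mathrm{poly}$ such that

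$$m\ge\Lambda^3+\alpha^{4p}\Lambda^2\ln(2\Lambda|\mathcal V|),\qquad\delta\le\frac1{m\Lambda},\qquad\big(\kappa(k+1)^{1/p}\delta\big)^{\hat p}\le\frac1\Lambda.\tag{13}$$

**Isolating one row.** Consider one block $S^{(c)}=HD$. Let $\xi_c$ be the largest entry of $D\nu$, attained at $i_c$. Put

$$x_i=D_{ii}\Big(\frac{Z_{i*}}{\|\nu\|_p},\ \frac{F_{i*}}{(k+1)^{1/p}}\Big),$$

and let $\|\cdot\|_*$ use $\ell_\infty$ on the first part and $\ell_p$ on the second. With probability $1-O(\delta)$, the conclusions of Lemma 3(2) hold and, by Lemma 3(3), $\sum_i\|x_i\|_*^p\le\Gamma$ for some fixed $\Gamma=\mathrm{poly}$. Condition on such a $D$.

Choose $1/\mathrm{poly}\le\tau\le\delta^2/4$ so that the bound in Lemma 4 is at most $\delta^2/4$. Set $\beta=(\Gamma/\tau^p)^2/\delta\le\mathrm{poly}$. Call $i$ *heavy* if $\|x_i\|_*>\tau$. There are at most $\Gamma/\tau^p$ heavy indices, so they fall into distinct buckets except with probability $\delta$. By Lemma 4, except with probability $\delta$, the other indices contribute a vector of norm at most $\delta^2/4$ to every bucket.

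The index $i_c$ is heavy, since $\xi_c\ge\delta\|\nu\|_p$. The row of $S^{(c)}Z$ for its bucket has norm $(1\pm\delta/4)\xi_c$. Every other row has norm at most $(1-\delta)\xi_c+\delta\xi_c/4$. The decoder therefore selects the bucket of $i_c$, and

$$\mu_c=(1\pm\delta/4)\xi_c,\qquad S^{(c)}_{a_c*}=\pm\frac{\xi_c}{\nu_{i_c}}e_{i_c}+y_c,\qquad\|y_cF\|_p\le(k+1)^{1/p}\delta.\tag{14}$$

Here $e_i$ is the $i$-th standard basis vector. By eqn. (13), this holds for all $c$ with probability $1-O(1/\Lambda)$.

Write $WS=R_0+Y$, where $Y_{c*}=(\omega/\mu_c)y_c$. By Lemma 3(1) and Chebyshev's inequality, $\sum_c(\|\nu\|_p/\xi_c)^p=(1\pm1/\Lambda)m$ with probability at least $1-1/\Lambda$. On these events, $\omega^p=(1\pm O(1/\Lambda))\|\nu\|_p^p/m$. The only nonzero entry in row $c$ of $R_0$ then satisfies

$$|(R_0)_{c\,i_c}|^p=\frac{1\pm O(1/\Lambda)}{m\pi_{i_c}}.\tag{15}$$

In the next two steps we do not condition on eqns. (14) and (15). The indices $i_c$ are then independent with distribution $\pi$, and we intersect all events at the end.

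**The condition of eqn. (5).** Fix $V\in\mathcal V$, and define $f_i(V)$ as in Section 3. By Lemma 6, the variables $f_{i_c}(V)/\pi_{i_c}$ lie in $[0,\alpha^{2p}]$ and have mean one. By Hoeffding's inequality and eqn. (13), their average is $1\pm1/\Lambda$ for all $V\in\mathcal V$ with probability at least $1-1/\Lambda$. With eqn. (15), this gives eqn. (5) with error $O(1/\Lambda)$.

**The condition of eqn. (6).** The sum $\sum_c\|F_{i_c*}\|_p^p/(m\pi_{i_c})$ has expectation at most $k+1$. It is therefore at most $(k+1)\Lambda$ with probability at least $1-1/\Lambda$. With eqn. (15), this gives $\eta\|R_0F\|_p^p=O(1/\Lambda)$.

**The condition of eqn. (7).** Since $\sum_c(\omega/\mu_c)^p=1$, we have $\|YF\|_p\le\max_c\|y_cF\|_p$. Eqns. (13) and (14) give $(\kappa\|YF\|_p)^{\hat p}\le1/\Lambda$.

All three conditions thus hold with error $O(1/\Lambda)$, with probability $1-O(1/\Lambda)$. Theorem 2 and the choice of $\Lambda$ finish the proof. ∎

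Note that $SAT$ can be computed from $SA$. For $p\le2$, the $d\Lambda^{O(1)}$ measurements $SA$ therefore suffice to find a $(1+O(\varepsilon))$-optimal subspace in any prescribed family of subspaces of dimension at most $k$.

### 4.4 Estimating the Residual

**Theorem 8.** *For every fixed $0<p<\infty$ and every $\varepsilon\in(0,1/3]$, there is a bilinear residual sketch with error $\varepsilon$, success probability at least $1-\varepsilon$, and size*

$$(nd)^{\max\{0,\,1-2/p\}}\Big(\frac{k\ln(2nd)}\varepsilon\Big)^{O(1)}.$$

*Proof.* Take $S,T$ from Theorem 7 for $n\times d$ inputs, and independent $S',T'$ for $d\times m$ inputs, both with parameter $\varepsilon/3$. Record the single matrix $SA[\,T,\ S'^\top]$, which has the stated size.

The decoder first computes $W$ from $SAT$. The matrix $A'=(WSA)^\top$ is independent of $S'$ and $T'$, and its sketch is available from the identity

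$$S'A'T'=(SAS'^\top)^\top W^\top T'.$$

From this sketch the decoder computes the matrix $W'$ of Theorem 7. It outputs $\mathrm{res}_k(\tilde A)^p$, where

$$\tilde A=W(SAS'^\top)W'^\top=(W'S'A')^\top.$$

Cost preservation implies preservation of the minimum cost, and the residual is invariant under transposition. With probability at least $1-2\varepsilon/3$, the output is therefore $(1\pm\varepsilon/3)^2\,\mathrm{res}_k(A)^p$. ∎

For the lower bound we use the theorem of Andoni, Nguyen, Polyanskiy, and Wu [4]: for fixed $p>2$, a linear sketch that estimates $\|x\|_p^p$ within a factor two with probability $99/100$, for every $x\in\mathbb R^N$, has size $\Omega(N^{1-2/p}\log N)$.

**Proposition 9.** *If $p>2$, $k\le\min\{n,d\}/2$, and $\varepsilon\le1/4$, every residual sketch has size $\Omega((nd)^{1-2/p}\log nd)$.*

*Proof.* Given a nonzero $X\in\mathbb R^{(n-k)\times(d-k)}$, let $A=\mathrm{diag}(aI_k,X)$ with $a\ge2k\|X\|_p$. Clearly $\mathrm{res}_k(A)\le\|X\|_p$, so every entry of $A-L^*$ is at most $\|X\|_p$ in absolute value. The leading $k\times k$ block $L^*_{11}$ is therefore invertible, and its inverse has operator norm at most $2/a$.

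Since $L^*$ has rank at most $k$, we have $L^*_{22}=L^*_{21}(L^*_{11})^{-1}L^*_{12}$. The entries of this matrix are at most $2k\|X\|_p^2/a$ in absolute value. Hence $a\ge Cknd\|X\|_p$ implies $\mathrm{res}_k(A)^p\ge0.9\|X\|_p^p$.

One independent standard Gaussian measurement $g$ of $X$ satisfies $100|g|\ge\|X\|_F\ge\|X\|_p$ with probability at least $0.99$. Take $a=100Cknd|g|$, which gives $A=0$ when $X=0$. By linearity, the sketch of $A$ can be computed from $a$ and the sketch of $\mathrm{diag}(0,X)$. We thus estimate $\|X\|_p^p$ within a factor two with probability above $0.65$. The median of a constant number of repetitions succeeds with probability $99/100$, and the cited bound applies with $N\ge nd/4$. ∎

Because Theorem 7 preserves the cost of every subspace, it also applies to tensors.

**Corollary 10.** *Fix $0<p\le2$ and an order $r$. For an order-$r$ tensor with $N$ entries, its entrywise $\ell_p$ distance to the set of tensors of CP rank at most $k$ can be estimated within $1\pm\varepsilon$, with probability at least $2/3$, from $\mathrm{poly}(k,1/\varepsilon,\log N)$ non-adaptive linear measurements.*

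*Proof.* Unfold the tensor along mode $i$. The $p$-th power of the distance is the infimum of the costs of the subspaces spanned by $k$ outer products of vectors from the other modes. This family of subspaces does not depend on mode $i$. We may therefore apply Theorem 7 to the modes in turn, with independent $S_i,T_i$ and parameter $\varepsilon/(Cr)$, multiplying mode $i$ by $W_iS_i$. The distance changes by a factor $1\pm\varepsilon$ overall.

The measurements needed at stage $i$ are linear in the input and in each of $W_1,\dots,W_{i-1}$. Record them in advance for every choice of standard basis matrices in place of $W_1,\dots,W_{i-1}$. Also record the input multiplied by $S_i$ in every mode $i$. For fixed $r$, these are polynomially many measurements, and they determine all the $W_i$ and the final tensor. ∎

## 5 Conclusion

For fixed $k$ and $\varepsilon$, we have determined the size of residual sketches in every entrywise $\ell_p$ norm with $0<p<\infty$, up to polylogarithmic factors. In particular, the error of the best $\ell_1$ low-rank fit can be estimated to any fixed accuracy from a summary exponentially smaller than the fit itself.

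Several questions remain. We do not know the optimal dependence on $k$ and $\varepsilon$, or whether the factors of $\log nd$ can be removed for $p<2$, as they can for $p=2$. Our proof also leaves out $p=0$, where the residual is the number of entries that must be changed to bring the rank down to $k$.
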